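# Information-Theoretic Diffusion: A Classification of Exact Denoising Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-MMSE relation and its discrete counterparts, I-MDSE and I-MDCE, express log-likelihood as an integral of optimal denoising losses. We determine all identities of this kind on a finite vocabulary. Consider an objective that corrupts tokens independently and sums a loss over positions, with arbitrary channels, weights and losses. Call it exact if its optimal value is the negative log-likelihood for every data distribution of every length. We prove that the exact objectives are precisely the mixtures of paths from pure noise to clean data that increase in the *less-noisy* order of channels.

When the loss does not depend on the noise level, we obtain a Lévy–Khintchine theorem. The loss must have the Bayes risk of a squared error plus Poisson losses, and it determines its noise process and weighting uniquely. Thus cross-entropy forces masking with weight $1/\lambda$, squared error forces Gaussian noise, and uniform diffusion admits no such loss. The classification also contains paths that come from no Markov noising process. With restricted attention, each of them gives a better likelihood bound than every token-wise diffusion on some data.

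## 1 Introduction

Diffusion models are trained by corrupting data and penalizing errors in its reconstruction (Ho et al., 2020; Austin et al., 2021). A designer chooses a corruption, a loss and a weighting of the noise levels. For certain choices the resulting number is also a likelihood, and is reported as a perplexity (Lou et al., 2024; Ou et al., 2025).

Information theory explains these cases. For Gaussian noise, the I-MMSE relation (Guo et al., 2005) turns optimal squared errors into the log-likelihood (Kong et al., 2023). Jeon et al. (2025) proved two discrete versions. Their I-MDSE relation covers continuous-time Markov chains (CTMCs), with a loss that changes over time. Their I-MDCE relation covers masking with one fixed loss, cross-entropy, and underlies their practical estimators. They attribute this to an informal matching between distributions and losses, and leave the extension to other chains open.

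These results start from a noise process and produce a loss. They do not say which other objectives compute the likelihood, or whether a diffusion is needed at all. This paper answers both questions for token-wise objectives.

We first allow the loss to depend on the noise level. No ordering, continuity or Markov structure is assumed among the channels. We show that exactness forces a continuity equation on the space of channels, and hence a decomposition into continuous paths (Theorem 3.2). The paths are monotone in the less-noisy order, which is weaker than the order produced by adding noise.

We then require a single loss at all noise levels, as in I-MMSE and I-MDCE. We find every admissible loss and prove that each has exactly one noise process and one weighting (Theorem 3.3). This makes the matching between noise and loss a bijection, and gives converses to both relations.

Finally, we apply the classification. Among finite-state processes, only generalized masking has a fixed loss. Outside the Markov class, we give an explicit exact objective and prove that such objectives can improve on all token-wise diffusions.

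## 2 Preliminaries

### 2.1 Likelihood from Denoising Losses

Let $\mathcal X$ be a vocabulary of size $N\ge2$, and let $p$ be a distribution on $\mathcal X^L$. Logarithms are natural. Jeon et al. (2025) show that

$$-\log p(\mathbf x)=\int_0^\infty \mathrm{mdse}(\mathbf x,t)\,dt=\int_0^1\frac1\lambda\,\mathrm{mdce}(\mathbf x,\lambda)\,d\lambda. \tag{1}$$

Here $\mathrm{mdse}$ is the denoising score entropy (DSE) of the optimal score, for a CTMC that forgets its initial state. Its average over $p$ is $-\frac{d}{dt}I(\mathbf X;\mathbf X_t)$. Similarly, $\mathrm{mdce}$ is the optimal denoising cross-entropy (DCE) when each token is masked with probability $\lambda$.

### 2.2 Channels and Their Orders

Let $\Delta$ be the probability simplex on $\mathcal X$, with vertices $\delta_x$ and uniform distribution $u$. We extend functions on $\Delta$ to $\mathbb R_+^{\mathcal X}$ by homogeneity of degree one. For entropy this gives $H(v)=|v|\log|v|-\sum_xv_x\log v_x$, where $|v|=\sum_xv_x$.

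A channel $W=(W_x)_{x\in\mathcal X}$ is a family of laws on a standard Borel space. Each output has a likelihood vector $r$, normalized to lie in $\Delta$. Let $m_W$ be the image of $\sum_xW_x$ under $r$. Channels with the same $m_W$ simulate each other (Blackwell, 1953), and we identify them. The space $\mathcal W$ of channels then consists of the measures on $\Delta$ with $\int r_x\,dm=1$ for all $x$. It is compact and metrizable in the weak topology.

With $\circ$ denoting the entrywise product, define

$$T_WF(v)=\int F(v\circ r)\,m_W(dr).$$

For a prior $P$, this is the expected value of $F$ at the posterior. If $V\otimes W$ observes one token independently through both channels, then $T_VT_W=T_WT_V=T_{V\otimes W}$. The mutual information is

$$I_W(P)=H(P)-T_WH(P)=\int \mathrm{Ent}_P(r)\,m_W(dr),\qquad \mathrm{Ent}_P(r)=\sum_xP_xr_x\log\frac{r_x}{\langle P,r\rangle}. \tag{2}$$

A channel $V$ is a *garbling* of $W$ if it is obtained by randomly processing the output of $W$. The channel $W$ is *less noisy* than $V$, written $V\preceq W$, if $I(S;Y_V)\le I(S;Y_W)$ for every Markov chain $S\to X\to Y$ (Körner and Marton, 1977). Equivalently, $I_W-I_V$ is concave (van Dijk, 1997). Garbling implies this order, and the order is preserved when channels are applied token by token to sequences (Polyanskiy and Wu, 2017).

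### 2.3 Token-Wise Denoising Objectives

An *objective* consists of a $\sigma$-finite weight $w$ on a space of noise settings $\omega$, a channel $W_\omega$, and a loss $\ell_\omega(x,a)\in[0,\infty]$ on an arbitrary action set. All tokens pass independently through $W_\omega$, producing $\mathbf Y$. Predictors $a_{\omega,i}$ incur

$$\mathcal L(\mathbf x)=\int\sum_{i=1}^L\mathbb E\big[\ell_\omega(x^i,a_{\omega,i}(\mathbf Y^{-i}))\,\big|\,\mathbf X=\mathbf x\big]\,w(d\omega),$$

where $\mathbf Y^{-i}$ omits position $i$. This omission loses no generality. If the predictor or the loss uses $Y^i$, as DSE does, take the action to be a rule for responding to $Y^i$ and average the loss over $Y^i$.

The *envelope* of the loss is its Bayes risk $\Phi_\omega(P)=\inf_a\mathbb E_P\ell_\omega(X,a)$, which is nonnegative and concave. We assume that envelopes are finite and continuous on $\Delta$, and that $W_\omega$ and $\Phi_\omega$ are measurable in $\omega$. Every nonnegative continuous concave function is an envelope: use its linear majorants as actions.

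Let $q^i_\omega$ be the posterior of $X^i$ given $\mathbf Y^{-i}$. Minimizing at each position and noise setting gives

$$R(p)=\int\sum_{i=1}^L\mathbb E\,\Phi_\omega(q_\omega^i)\,w(d\omega).$$

The objective is **exact** if $R(p)=H(p)$ for every $L$ and every $p$ on $\mathcal X^L$. Any decomposition like (1) implies exactness by averaging. The converse also holds.

**Lemma 2.1 (Pointwise Form).** *For an exact objective, every choice of predictors satisfies $\sum_{\mathbf x}e^{-\mathcal L(\mathbf x)}\le1$. Predictors that are optimal for $p$ satisfy $\mathcal L(\mathbf x)=-\log p(\mathbf x)$ on the support of $p$.*

Thus an exact objective gives valid code lengths even for an imperfect network.

Finally, define the *risk measure* $\Theta(E)=\int_{W_\omega\in E}\Phi_\omega\,w(d\omega)$ for Borel sets $E\subseteq\mathcal W$. Its values are functions on $\Delta$. Two objectives are *equivalent* if they have the same risk measure. This identifies objectives that differ by a change of clock, by a reparameterization of the actions, or by splitting the loss at one channel into several terms.

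## 3 Classification of Exact Denoising Objectives

We classify general objectives first and then specialize to a fixed loss. Appendix C contains all proofs.

### 3.1 Information Paths: A Classification for Arbitrary Losses

**From Sums to Products.** Exactness is a statement about sums of losses. Its second derivative at a product distribution is a Fisher information, which multiplies across positions. This leads to our main tool.

**Lemma 3.1 (Product Identity).** *For an exact objective and any $P_1,\dots,P_L\in\Delta$,*

$$\prod_{j=1}^LH(P_j)=\int\sum_{i=1}^L\Phi_\omega(P_i)\prod_{j\ne i}T_{W_\omega}H(P_j)\;w(d\omega). \tag{3}$$

The right side has the form of the product rule, with $-\Phi_\omega$ in the role of a derivative of $T_{W_\omega}H$. The next theorem shows that it is such a derivative, although no time variable was assumed.

**Path Decomposition.** An *information path* is a family $(W_c)_{0\le c\le\log N}$ that increases in the less-noisy order and satisfies $I_{W_c}(u)=c$. It starts at the useless channel and ends at the noiseless one. For almost every $c$, the derivative

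$$\Phi_c=\partial_cI_{W_c}$$

exists and is nonnegative, continuous and concave (Appendix C.3). The *objective of the path* uses these envelopes with weight $dc$. A *mixture* draws a path at random and uses its objective.

**Theorem 3.2 (Exact Objectives).** *An objective is exact if and only if it is equivalent to a mixture of information paths.*

The "if" direction is a form of the generalized area theorem (Méasson et al., 2009). The converse is the new part.

Call a path *degraded* if each of its channels is a garbling of all later ones. By the I-MDSE relation for one token, the DSE objective of a token-wise CTMC is a degraded path, read backward in time. Section 4.3 studies the other paths.

### 3.2 Lévy–Khintchine Formula: A Classification for Fixed Losses

A *fixed-loss objective* uses one loss $\ell(x,a)$ at every noise setting, and its predictors see the whole corrupted sequence. The channels and weights remain arbitrary. If $\varphi$ is the envelope of $\ell$, this is the case $\Phi_\omega=T_{W_\omega}\varphi$ of Section 2.3.

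**Theorem 3.3 (Matching Losses to Noise).** *For a loss $\ell$ with continuous envelope $\varphi$, the following are equivalent.*

1. *Some channels and weights make $\ell$ an exact fixed-loss objective.*
2. *There are channels $(W_\gamma)_{\gamma\ge0}$ such that, for every prior on $\mathcal X$,*
$$I(X;Y_\gamma)=\int_0^\gamma\inf_{a(\cdot)}\mathbb E\,\ell(X,a(Y_s))\,ds,\qquad \lim_{\gamma\to\infty}I(X;Y_\gamma)=H(X). \tag{4}$$
3. *The envelope is positive off the vertices and has the form*
$$\varphi(P)=\tfrac12\,\mathbb E_P\|e(X)-\mathbb E_Pe(X)\|^2+\int\mathrm{Ent}_P(r)\,\nu(dr), \tag{5}$$
*where $e:\mathcal X\to\mathbb R^N$ and $\nu$ is a measure on $\Delta\setminus\{u\}$ with $\int\|r-u\|^2\,\nu(dr)<\infty$.*

*In this case the channels in (4) are unique. On input $x$, the channel $W_\gamma$ outputs a Gaussian vector $\mathcal N(\gamma e(x),\gamma I)$ and an independent Poisson process of intensity $\gamma r_x\nu(dr)$.*

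*The weighting is also unique. In every exact objective with loss $\ell$, the weight placed on channels other than the noiseless one is the image of Lebesgue measure $d\gamma$ under $\gamma\mapsto W_\gamma$.*

Formula (5) is the envelope of the following loss for a predicted distribution $q$:

$$\tfrac12\|e(x)-\mathbb E_qe\|^2+\int\Big(r_x\log\frac{r_x}{\langle q,r\rangle}-r_x+\langle q,r\rangle\Big)\nu(dr).$$

The parameter $\gamma$ is a signal-to-noise ratio in the sense that it adds over independent observations: $W_\gamma\otimes W_{\gamma'}=W_{\gamma+\gamma'}$.

The equivalence of statements 2 and 3 involves no sequence structure. Taking $\mathcal X$ to be a set of whole sequences, it also covers noise and losses that do not factor over tokens.

## 4 Consequences: Uniqueness, Obstructions, and New Objectives

### 4.1 Masked and Gaussian Diffusion: Uniqueness

**Corollary 4.1 (Converses to I-MDCE and I-MMSE).** *Disregard any weight on the noiseless channel.*

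*(a) The only exact objective with cross-entropy loss is masking with weight $d\lambda/\lambda$.*

*(b) For an injective embedding $e$, the only exact objective with loss $\frac12\|e(x)-a\|^2$ is the Gaussian channel with weight $d\gamma$.*

*(c) For $\mathcal X\subset\mathbb R$ and $k>0$, the loss $|x-a|^k$ with $a\in\mathbb R$ admits an exact objective only if $k=2$.*

In particular, the familiar pairing of absolute error with the Laplace distribution has no counterpart of I-MMSE, under Laplace noise or any other noise.

### 4.2 Finite-State Diffusion: An Obstruction

Assign a rate $\rho_S\ge0$ to each nonempty proper subset $S\subset\mathcal X$. In *generalized masking*, each set containing the true token is announced at rate $\rho_S$, and $W_\gamma$ records the sets announced by time $\gamma$. Singletons with unit rates give ordinary masking.

**Corollary 4.2 (Finite-State Processes).** *Suppose an exact fixed-loss objective uses only channels with finitely many outputs. Then its noise is generalized masking, and*

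$$\varphi(P)=\sum_S\rho_S\,P(S)\log\frac1{P(S)}.$$

*In particular, no fixed loss and no weighting give an exact objective for uniform diffusion, or for any irreducible finite CTMC.*

The reduction of DSE to a single weighted loss, which Jeon et al. (2025) use for absorbing diffusion, therefore cannot be extended to these chains.

### 4.3 Likelihood without a Diffusion: New Objectives

Fix $0<\beta<1$. Let $V$ keep a token with probability $\beta$ and otherwise resample it uniformly. This is uniform diffusion at some time $t_\beta$. Let $W$ keep a token with probability

$$\alpha=\frac{\beta^2}{\beta+(1-\beta)/N}<\beta$$

and otherwise mask it. For $s\in[0,1]$, corrupt each token by $W$ with probability $s$ and by $V$ otherwise, recording which channel was used. Let $q_s^i$ be the posterior of $X^i$ given the other corrupted tokens, and write $qV$ for the output law of $V$ under the prior $q$.

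**Corollary 4.3 (A Non-Markov Decomposition).** *The loss $\ell^*(x,q)=\alpha\log(1/q_x)-D_{\mathrm{KL}}(V_x\|qV)$ is nonnegative, and its expectation is minimized by the true distribution. For $\mathbf x$ in the support of $p$,*

$$-\log p(\mathbf x)=\int_{t_\beta}^\infty\mathrm{mdse}(\mathbf x,t)\,dt+\int_0^1\sum_i\mathbb E\big[\ell^*(x^i,q^i_s)\,\big|\,\mathbf x\big]ds+\int_0^{1-\alpha}\frac{\mathrm{mdce}(\mathbf x,\lambda)}\lambda\,d\lambda,$$

*where $\mathrm{mdse}$ refers to uniform diffusion. The underlying information path is not degraded.*

All exact objectives agree for unrestricted predictors, so a comparison requires a restriction. We use a causal attention mask with two blocks: on a sequence of length $n+1$, the predictors at the first $n$ positions cannot see the last position.

**Theorem 4.4 (Strict Gain over Diffusion).** *Take any information path that is not degraded. There are $n$, $\varepsilon>0$ and a distribution on $\mathcal X^{n+1}$ with the following property. Under the two-block mask, the minimum expected loss of this path is at least $\varepsilon$ below that of every mixture of degraded paths.*

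Repeating the construction on independent blocks makes the gain linear in the sequence length.

## 5 Conclusion

We classified the token-wise denoising objectives that compute the likelihood. With arbitrary losses, they are the mixtures of less-noisy paths. With a fixed loss, they are the Gaussian–Poisson processes, and the loss determines both the noise and the weighting. Masked and Gaussian diffusion are thus forced by their losses, while Markov noising accounts for only part of the general class.

## A Related Works

**Identities with a Fixed Loss.** Such identities are known for Gaussian channels (Guo et al., 2005), Poisson channels (Atar and Weissman, 2012) and masking (Jeon et al., 2025). The closest work is that of Jiao et al. (2017). They treat Lévy channels, built from infinitely divisible exponential families, with losses that combine Gaussian and Poisson terms. The implication from statement 3 to statement 2 of Theorem 3.3 is a finite-vocabulary form of their result. The decomposition of infinitely divisible experiments into Gaussian and Poisson parts is classical (Le Cam, 1986; Janssen et al., 1985). Our contribution is that a likelihood identity *forces* infinite divisibility and determines the noise and weights. We know of no earlier converse of this kind.

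**Identities along General Paths.** Méasson et al. (2009) differentiate conditional entropy along families of memoryless channels. Aharoni and Pfister (2026) extend this to a cross-entropy identity for mismatched models, covering discrete and continuous diffusion. Casado Noguerales et al. (2026) show that the optimal variational bound equals the entropy for every noising process. They and Gourevitch et al. (2026) also explain the role of leave-one-out posteriors. All of these works assume a path of channels, whereas Theorem 3.2 derives it.

**Comparison of Channels.** The comparison of erasure and symmetric channels in Section 4.3 belongs to the theory of strong data processing (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). We use the slack in that inequality as a training loss.

## B Discussion and Limitations

**Conceptual Intuition.** A minimum expected loss is concave in the prior. Increments of mutual information are concave exactly when the channel becomes less noisy, which explains the order in Theorem 3.2. With a fixed loss, the rate of information gain depends only on the current posterior. Refining either of two independent observations then has the same effect, so signal-to-noise ratios must add.

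**Limitations.** The vocabulary is finite, and all positions share a channel at each noise setting. Position-dependent schedules, such as left-to-right masking, are outside Theorem 3.2.

Exactness at all lengths is also essential. For bounded $L$, the DCE integrand in (1) is a polynomial of degree below $L$, so Gaussian quadrature gives other exact weightings.

The distribution in Theorem 4.4 is artificial, and we do not estimate $\varepsilon$. Non-degraded paths give valid likelihood bounds by Lemma 2.1, but we construct no efficient sampler for them and report no experiments.

## C Proofs of Theorems

### C.1 Lemma 2.1 and Two Basic Facts

For any predictors, $\mathbb E_q\mathcal L\ge R(q)=H(q)$ for all $q$. Let $Z=\sum_{\mathbf x}e^{-\mathcal L(\mathbf x)}$. If $Z>0$, the choice $q=e^{-\mathcal L}/Z$ gives $-\log Z\ge0$. If the predictors are optimal for $p$, then

$$0=\mathbb E_p\mathcal L-H(p)=D_{\mathrm{KL}}(p\|q)-\log Z.$$

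Both terms are nonnegative, so $Z=1$ and $q=p$. ∎

**Lemma C.1.** *(a) The extension of a nonnegative concave $F$ on $\Delta$ is nondecreasing in each coordinate. In particular, $F\le NF(u)$ on $\Delta$.*

*(b) If $(P_n)$ is dense in $\Delta$, then $\iota(W)=(I_W(P_n))_n$ is a homeomorphism from $\mathcal W$ onto a compact subset of $\mathbb R^\infty$.*

*Proof.* (a) Concavity and homogeneity give $F(v+v')\ge F(v)+F(v')\ge F(v)$. Hence $F(P)\le F(\mathbf 1)=NF(u)$.

(b) The map is continuous by (2), so it suffices to prove injectivity. The sequence $\iota(W)$ determines the continuous function $T_WH$. Up to a linear function of $v$,

$$T_WH(v)+\sum_xv_x\log v_x=\int\langle v,r\rangle\log\langle v,r\rangle\,m_W(dr).$$

At $v=\mathbf 1$, the partial derivatives of order $k\ge2$ equal $(-1)^k(k-2)!$ times the moments of $m_W$ of degree $k$. The lower moments are the same for all channels. A measure on $\Delta$ is determined by its moments. ∎

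### C.2 Lemma 3.1

Exactness for $L=1$ reads $\int\Phi_\omega\,dw=H$. Thus almost every $\Phi_\omega$ vanishes at the vertices, and Lemma C.1(a) gives

$$\int\|\Phi_\omega\|_\infty\,dw\le N\log N. \tag{6}$$

**Smoothed Second Derivatives.** Let $\mathcal B$ be the space of continuous functions on $\Delta$ that vanish at the vertices. For tokens $a\ne b$ and $G\in C_c^\infty((0,\infty)^{\mathcal X})$, set

$$F^G(v)=\int F(v\circ g)\,G(g)\,dg,\qquad \Lambda(F)=\partial_a\partial_bF^G(\mathbf 1).$$

A change of variables moves the dependence on $v$ into $G$. Hence $F^G$ is smooth, and on $[\frac12,\frac32]^{\mathcal X}$ its derivatives of order at most two are bounded by $C_G\|F\|_\infty$. The same change of variables gives

$$\Lambda(F)=\int F(g)\,\partial_a\partial_b\big(g_ag_bG(g)\big)\,dg.$$

These functionals separate the points of $\mathcal B$. Indeed, suppose they all vanish on $F$. Then $\partial_a\partial_bF=0$ as a distribution whenever $a\ne b$. Euler's relation $\sum_bv_b\partial_b\partial_aF=0$ gives $\partial_a^2F=0$ as well. So $F$ is linear, and it is zero because it vanishes at the vertices.

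Direct differentiation gives

$$\Lambda(H)=\int\frac{g_ag_b}{|g|}\,G(g)\,dg,\qquad \Lambda(T_WH)=\iint\frac{g_ar_a\,g_br_b}{\langle g,r\rangle}\,m_W(dr)\,G(g)\,dg. \tag{7}$$

**Differentiating Exactness.** For $v\in\mathbb R_+^{\mathcal X^L}$ and likelihood vectors $(r_j)_{j\ne i}$, define

$$M_i(x)=\sum_{\mathbf x:\,x^i=x}v(\mathbf x)\prod_{j\ne i}r_j(x^j).$$

When $v=p$, this is the unnormalized posterior of $X^i$. If position $j$ uses the channel $W^j$, then

$$\mathbb E\,\Phi(q^i)=\int\Phi(M_i)\prod_{j\ne i}m_{W^j}(dr_j). \tag{8}$$

By homogeneity, exactness therefore says that for every $v$,

$$H(v)=\int\sum_i\int\Phi_\omega(M_i)\prod_{j\ne i}m_{W_\omega}(dr_j)\;w(d\omega). \tag{9}$$

For each position $j$, choose a functional $\Lambda_j$ with data $(a_j,b_j,G_j)$. Write $\mathbf a=(a_j)$ and $\mathbf b=(b_j)$, and substitute

$$v(\mathbf x)=\big(1+s\,\mathbb 1[\mathbf x=\mathbf a]+t\,\mathbb 1[\mathbf x=\mathbf b]\big)\prod_jg_j(x^j).$$

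Integrate (9) against $\prod_jG_j(g_j)\,dg_j$ and apply $\partial_s\partial_t$ at $s=t=0$. By (7), the left side becomes $\prod_j\Lambda_j(H)$.

On the right side, $M_i=Z\,g_i\circ(\mathbf 1+sA\delta_{a_i}+tB\delta_{b_i})$, where

$$Z=\prod_{j\ne i}\langle g_j,r_j\rangle,\qquad A=\frac1Z\prod_{j\ne i}g_j(a_j)r_j(a_j),\qquad B=\frac1Z\prod_{j\ne i}g_j(b_j)r_j(b_j).$$

Here $A,B\in[0,1]$, and $Z$ is bounded on the supports of the $G_j$. Integrating over $g_i$ gives $Z\,\Phi_\omega^{G_i}(\mathbf 1+sA\delta_{a_i}+tB\delta_{b_i})$. Its mixed derivative at zero is $ZAB\,\Lambda_i(\Phi_\omega)$. The derivative bound above and (6) justify differentiating under the remaining integrals. By (7), the integral of $ZAB$ is $\prod_{j\ne i}\Lambda_j(T_{W_\omega}H)$. Hence

$$\prod_j\Lambda_j(H)=\int\sum_i\Lambda_i(\Phi_\omega)\prod_{j\ne i}\Lambda_j(T_{W_\omega}H)\;w(d\omega).$$

Let $D(P_1,\dots,P_L)$ be the difference of the two sides of (3). By (6), it is continuous and belongs to $\mathcal B$ in each variable. We have shown that every $\Lambda_1\otimes\dots\otimes\Lambda_L$ annihilates $D$. Applying separation one variable at a time gives $D=0$. ∎

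### C.3 Theorem 3.2

Let $\mathcal C$ be the closed convex set of concave $F\in\mathcal B$ with $F(u)=1$. Its members take values in $[0,N]$.

**Paths Have Envelopes.** Along an information path, the difference quotients of $c\mapsto I_{W_c}$ lie in $\mathcal C$. Thus $I_{W_c}(P)$ is Lipschitz in $c$, and $W_c$ is continuous by Lemma C.1(b).

For almost every $c$, the quotients converge at all rational $P$. They then converge on the relative interior of each face, hence on all of $\Delta$ (Rockafellar, 1970, Theorem 10.8). The limit $\Phi_c$ is concave, and $I_{W_c}=\int_0^c\Phi_s\,ds$.

To prove continuity, let $\bar\Phi_c(P)=\lim_{h\downarrow0}\Phi_c(P+h\mathbf 1)$, so that $\bar\Phi_c\ge\Phi_c$. This is a decreasing limit of continuous functions, so it is upper semicontinuous. It is also concave on a polytope, so it is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Both $\bar\Phi_c(P)$ and $\Phi_c(P)$ integrate over $c$ to $H(P)$. For almost every $c$ they therefore agree at all rational $P$, and hence on every face.

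**The Risk Depends Only on $\Theta$.** Suppose that $\Theta(\mathcal W)=H$, as holds for exact objectives and for mixtures of paths. Let $\mu$ be the image in $\mathcal W$ of the finite measure $\Phi_\omega(u)\,w(d\omega)$. Under that measure, let $b(W)\in\mathcal C$ be a Borel version of the conditional mean of $\Phi_\omega/\Phi_\omega(u)$ given $W_\omega=W$. Settings with $\Phi_\omega(u)=0$ contribute nothing, by Lemma C.1(a). Then

$$\Theta(E)=\int_Eb(W)\,\mu(dW).$$

For a given channel, (8) is a bounded linear functional of the envelope. Thus the minimum loss at each position depends only on $(\mu,b)$, and is linear in $\Theta$.

**Sufficiency.** Suppose $I_{W_t}=\int_0^t\Phi_s\,ds$ on an interval $[0,\tau]$, with continuous and uniformly bounded envelopes. We claim that

$$I(\mathbf X;\mathbf Y_\tau)=\int_0^\tau\sum_i\mathbb E\,\Phi_s(q_s^i)\,ds. \tag{10}$$

Allow a different channel $W^j$ at each position. The chain rule gives $I(\mathbf X;\mathbf Y)=I(\mathbf X;\mathbf Y^{-i})+\mathbb E\,I_{W^i}(q^i)$. Replacing $W_t$ by $W_{t+h}$ at position $i$ alone therefore adds $\int_t^{t+h}\mathbb E\,\Phi_s(q^i)\,ds$.

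Divide $[0,\tau]$ into steps of length $h$, and in each step update the positions one at a time. Summing gives (10), except that the other positions use parameters within $h$ of $s$. Expression (8) is continuous in their channels, and $t\mapsto W_t$ is continuous. Bounded convergence as $h\to0$ proves (10).

An information path ends at the noiseless channel, so (10) shows that it is exact. Mixtures, and objectives equivalent to them, are then exact as well.

**Necessity.** We use the following case of the superposition principle (Ambrosio and Trevisan, 2014, Theorem 7.1).

> Let $\xi:\mathbb R^\infty\to\mathbb R^\infty$ be Borel with bounded components. Let $(\mu_c)_{0<c<\tau}$ be a weakly continuous family of probability measures on $\mathbb R^\infty$. Suppose that $\frac d{dc}\int g\,d\mu_c=\int\nabla g\cdot\xi\,d\mu_c$ in the sense of distributions, for every bounded smooth $g$ of finitely many coordinates with bounded gradient. Then there is a probability measure on continuous curves $z:[0,\tau]\to\mathbb R^\infty$ under which $z(c)$ has law $\mu_c$, and almost every curve solves $z'=\xi(z)$ in integral form.

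Take an exact objective. Fix a dense sequence $(P_n)$ with $P_1=u$, and identify $\mathcal W$ with its image under $\iota$. Set $\xi_n(W)=b(W)(P_n)$, with $\xi=0$ off $\mathcal W$.

The priors in (3) may be repeated, so (3) is an identity for every monomial in the variables $T_WH(P_n)$. Take linear combinations and substitute $I_W=H-T_WH$. For every polynomial $f$ of finitely many coordinates, we obtain

$$f\big((H(P_n))_n\big)-f(0)=\int\nabla f\cdot\xi\,d\mu. \tag{11}$$

Polynomials are dense in $C^1$ on a box, so (11) extends to smooth $f$.

Since $\xi_1=1$ on $\mathcal W$, taking $f$ to depend on the first coordinate shows that $c=I_W(u)$ carries $\mu$ to Lebesgue measure on $[0,\log N]$. Disintegrate $\mu=\int\mu_c\,dc$. Now take $f(z)=\chi(z_1)g(z)$ with $\chi\in C_c^\infty(0,\log N)$. Equation (11) becomes

$$\int_0^{\log N}\Big(\chi'(c)\int g\,d\mu_c+\chi(c)\int\nabla g\cdot\xi\,d\mu_c\Big)dc=0.$$

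This is the required continuity equation. It shows that $\int g\,d\mu_c$ agrees almost everywhere with a Lipschitz function of $c$. By compactness of $\mathcal W$ and a countable dense set of such $g$, we can modify $(\mu_c)$ on a null set to make it weakly continuous.

Apply the superposition principle. Almost every curve satisfies $z(c)\in\mathcal W$ and $z_1(c)=c$ for almost every $c$, hence for all $c$ by continuity. Write $W_c=z(c)$. The differential equation says that

$$I_{W_c}=\int_0^cb(W_s)\,ds \tag{12}$$

at every $P_n$, hence on all of $\Delta$. Each $b(W_s)$ is concave, so $(W_c)$ is an information path with envelopes $b(W_c)$. Since $W_c$ has law $\mu_c$, the mixture has risk measure $\int_Eb\,d\mu=\Theta(E)$. ∎

### C.4 Theorem 3.3

The first identity in (4) can be written as

$$T_{W_\gamma}H=H-\int_0^\gamma T_{W_s}\varphi\,ds. \tag{13}$$

Any solution starts at the useless channel and is continuous by Lemma C.1(b).

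Under statement 1 or 2, evaluating at the vertices shows that $\varphi$ vanishes there. It is positive elsewhere. Indeed, if $\varphi(P)=0$, concavity forces $\varphi=0$ on the face spanned by the support of $P$. Then $T_W\varphi(P)=0$ for every $W$, so $H(P)=0$. It follows that $T_W\varphi(u)>0$ unless $W$ is noiseless.

**Uniqueness of the Channels.** Let $(W_\gamma)$ and $(V_\gamma)$ solve (13), and put $F(s,t)=T_{W_s}T_{V_t}H(P)$. The operators commute, so

$$\partial_sF=-T_{W_s}T_{V_t}\varphi(P)=\partial_tF.$$

These derivatives are continuous. Hence $F(s,t)=F(s+t,0)=F(0,s+t)$ for every $P$. Lemma C.1(b) gives

$$W_s\otimes V_t=W_{s+t}=V_{s+t}.$$

This proves both uniqueness and additivity.

**1 implies 2, and the Weight Is Unique.** In Appendix C.3 we may take $b(W)=T_W\varphi/T_W\varphi(u)$ for every $W$ other than the noiseless channel. On a path satisfying (12), change the clock to

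$$\gamma(c)=\int_0^c\frac{ds}{T_{W_s}\varphi(u)},\qquad c<\log N.$$

Then (12) becomes (13). If the new clock is bounded, continue the path with the noiseless channel, which preserves (13). The path tends to the noiseless channel, so statement 2 holds.

By uniqueness, all paths in the mixture coincide. Evaluating risk measures at $u$ gives

$$\int_{W_\omega\in E}T_{W_\omega}\varphi(u)\,w(d\omega)=\int_{W_\gamma\in E}T_{W_\gamma}\varphi(u)\,d\gamma.$$

Dividing by the positive density $T_W\varphi(u)$ identifies the weight.

**2 implies 3.** By (13) and continuity, $\varphi(P)=\lim_{\gamma\downarrow0}I_{W_\gamma}(P)/\gamma$. Pinsker's inequality gives $\mathrm{Ent}_u(r)\ge\|r-u\|^2/(2N)$. By (2), the measures

$$\sigma_\gamma(dr)=\gamma^{-1}\|r-u\|^2\,m_{W_\gamma}(dr)$$

therefore have bounded mass. Regard them as measures on the compact closure of the set of pairs $(r,\theta)$ with $r\ne u$ and $\theta=(r-u)/\|r-u\|$. By Taylor expansion, $\mathrm{Ent}_P(r)/\|r-u\|^2$ extends continuously to this space, with value $\frac N2\mathrm{Var}_P(\theta_X)$ at $(u,\theta)$.

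Let $\sigma$ be a weak limit point as $\gamma\downarrow0$. Its part on $\{r\ne u\}$, divided by $\|r-u\|^2$, defines $\nu$. Choose vectors $e(x)$ with Gram matrix $N\int_{r=u}\theta\theta^\top d\sigma$. Passing to the limit in (2) gives (5).

**3 implies 2.** Let $W_\gamma$ be the Gaussian–Poisson channel of the theorem. Given two independent outputs, the sum of the Gaussian parts and the superposition of the Poisson parts form a sufficient statistic. So $W_\gamma\otimes W_h=W_{\gamma+h}$, and the chain rule gives

$$I_{W_{\gamma+h}}-I_{W_\gamma}=T_{W_\gamma}I_{W_h}. \tag{14}$$

Fix $P$, and put $\bar e=\mathbb E_Pe$ and $\bar r=\langle P,r\rangle$. Let $Q$ be the output law at time $h$ with $e(x)$ and $r_x$ replaced by $\bar e$ and $\bar r$. For $a,b$ in the support of $P$, the Gaussian and Poisson likelihood-ratio formulas give

$$\sum_aP_aD_{\mathrm{KL}}(W_{h,a}\|Q)=h\varphi(P),\qquad \mathbb E_Q\Big[\frac{dW_{h,a}}{dQ}\frac{dW_{h,b}}{dQ}\Big]=e^{hK_{ab}},$$

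where

$$K_{ab}=\langle e(a)-\bar e,\,e(b)-\bar e\rangle+\int_{\bar r>0}\frac{(r_a-\bar r)(r_b-\bar r)}{\bar r}\,\nu(dr).$$

The integrand is bounded because $r_a\le\bar r/P_a$, and it is $O(\|r-u\|^2)$ near $u$. So $K_{ab}$ is finite.

Since $\sum_{a,b}P_aP_bK_{ab}=0$, the output law $PW_h$ satisfies $D_{\mathrm{KL}}(PW_h\|Q)\le\chi^2(PW_h\|Q)=O(h^2)$. Also,

$$I_{W_h}(P)=h\varphi(P)-D_{\mathrm{KL}}(PW_h\|Q).$$

Hence $0\le I_{W_h}/h\le\varphi$, and $I_{W_h}/h\to\varphi$ pointwise. By (14) and dominated convergence, $I_{W_\gamma}(P)$ is Lipschitz in $\gamma$ with right derivative $T_{W_\gamma}\varphi(P)$. This is (13).

Since $\varphi$ is positive on every open edge of $\Delta$, distinct tokens have distinct output laws under $W_h$ for small $h>0$. Independent repetitions identify the token, so $I_{W_\gamma}\to H$.

**2 implies 1.** Apply (10) with $\Phi_\gamma=T_{W_\gamma}\varphi$ and let $\tau\to\infty$. The left side tends to $H(p)$, because $H(\mathbf X|\mathbf Y_\tau)\le\sum_iH(X^i|Y^i_\tau)\to0$. ∎

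### C.5 Corollary 4.1

(a) Take $e=0$ and let $\nu$ have unit mass at each vertex. Then (5) equals $H$. The channel reveals the token at rate one, so it masks with probability $\lambda=e^{-\gamma}$. Lebesgue measure $d\gamma$ becomes $d\lambda/\lambda$.

(b) Take $\nu=0$.

(c) Exactness passes to subsets of the vocabulary, so consider two tokens, scaled to be $0$ and $1$. Write $z=P_1$. Formula (5) gives

$$-\varphi''(z)=\|e(1)-e(0)\|^2+\int\frac{(r_1-r_0)^2}{zr_1+(1-z)r_0}\,\nu(dr).$$

Let $\kappa=\|e(1)-e(0)\|^2+\int(r_1-r_0)^2\,d\nu$, which is positive and finite. The right side is analytic on the strip $0<\mathrm{Re}\,z<1$. It is at least $\kappa$ on $(0,1)$, and its real part at $z=\frac12+iy$ is at least $\kappa/(1+4y^2)$.

For $k\le1$, the envelope is $\min(z,1-z)$, which is not smooth. For $k>1$, it is

$$\varphi(z)=z\,g\Big(\frac z{1-z}\Big),\qquad g(\zeta)=\big(1+\zeta^{1/(k-1)}\big)^{-(k-1)}.$$

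If $1<k<2$, then $\varphi''(z)\to0$ as $z\downarrow0$, contradicting the bound on $(0,1)$.

If $k>2$, then $g$ is analytic off $(-\infty,0]$ and continues analytically across $-1$ from above. Along $z=\frac12+iy$ with $y\to+\infty$, the envelope is therefore $z$ times a convergent power series in $1/z$. So $\varphi''(z)=O(y^{-3})$, contradicting the bound on the real part. ∎

### C.6 Corollary 4.2

By Theorem 3.3, some $W_\gamma$ with $\gamma>0$ has finitely many likelihood vectors. Fix tokens $a\ne b$. Suppose that $e(a)\ne e(b)$, or that $\nu$ charges $\{r_a>r_b>0\}$.

Write $W_\gamma=A\otimes B$. In the first case, $A$ is the Gaussian part. In the second, it consists of the Poisson points in a subset of $\{r_a>r_b>0\}$ of finite positive measure. Under input $a$, the log-likelihood ratio of $a$ against $b$ from $A$ is finite and has infinite support. The ratio from $B$ is independent of it and is finite with positive probability. This is because $\int(\sqrt{r_a}-\sqrt{r_b})^2d\nu<\infty$, so the two output laws have positive Hellinger affinity. The sum of the two ratios then has infinite support, a contradiction.

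Hence $e$ is constant, and $\nu$ is concentrated on vectors whose nonzero entries are equal. These are the vectors $\mathbf 1_S/|S|$. Setting $\rho_S=\nu(\{\mathbf 1_S/|S|\})/|S|$ gives the stated envelope and channel, since repeated announcements of a set carry no further information.

Some $\rho_S$ is positive, and announcing $S$ rules out a token. An irreducible finite CTMC has no such output at any positive time. ∎

### C.7 Corollary 4.3

Let $\Phi=I_W-I_V$. In a direction $\theta$ with $\sum_x\theta_x=0$, its second derivative is

$$-\sum_x\theta_x^2\Big(\frac\alpha{P_x}-\frac{\beta^2}{\beta P_x+(1-\beta)/N}\Big).$$

Each bracket is nonnegative, by the choice of $\alpha$ and because $P_x\le1$. So $\Phi$ is concave and $V\preceq W$. Moreover,

$$\mathbb E_P\ell^*(X,q)-\Phi(P)=\alpha D_{\mathrm{KL}}(P\|q)-D_{\mathrm{KL}}(PV\|qV).$$

This is the Bregman divergence of $-\Phi$, so it is nonnegative and vanishes at $q=P$. Taking $P=\delta_x$ shows that $\ell^*\ge0$.

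The mixed channel has mutual information $I_V+s\Phi$, whose derivative in $s$ is the envelope of $\ell^*$. Concatenate uniform diffusion from pure noise to $V$, the mixed channels from $V$ to $W$, and masking from $W$ to clean data. After a change of clock, this is an information path. Theorem 3.2 and Lemma 2.1 give the decomposition.

Two rows of $V$ have total variation distance $\beta$, whereas two rows of $W$ have distance $\alpha<\beta$. Thus $V$ is not a garbling of $W$. ∎

### C.8 Theorem 4.4

Choose $V\preceq W$ on the path such that $V$ is not a garbling of $W$. Neither channel is useless. Let $X$ be uniform, and let $S$ equal $X$ with probability $\frac12$ and be resampled uniformly otherwise. The posterior of $X$ given $S$ is $P_S=\frac12(\delta_S+u)$. For channels $A$ and $B$, define

$$C(A,B)=I_A(u)-\mathbb E\,I_A(P_S)+\mathbb E\,I_B(P_S).$$

This is the loss for $X$ along a path on which the predictor learns $S$ at channel $A$ and learns $X$ at channel $B$.

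**Step 1: Degraded Pairs Cost More.** Suppose $V\preceq A$, $W\preceq B$ and $C(A,B)\le C(V,W)$. The functions $f=I_A-I_V$ and $g=I_B-I_W$ are concave and vanish at the vertices. We have

$$\big(f(u)-\mathbb Ef(P_S)\big)+\mathbb Eg(P_S)\le0,$$

and both terms are nonnegative. Thus $g$ vanishes at an interior point, so $g=0$. Equality in Jensen's inequality makes $f$ affine on the convex hull of the $P_S$, which has nonempty interior. Since $f$ is real-analytic in the open simplex, $f=0$. Hence $(A,B)=(V,W)$.

A *test* is a pair $Q_0,Q_1\in\Delta$. Its value

$$J(A)=I_A\big(\tfrac12(Q_0+Q_1)\big)-\tfrac12I_A(Q_0)-\tfrac12I_A(Q_1)$$

is the information that $A$ carries about a fair bit selecting the input law. By midpoint concavity, $V\preceq A$ exactly when $J(V)\le J(A)$ for all tests.

The pairs $(A,B)$ in which $A$ is a garbling of $B$ form a compact set, since garbling is the convex order on the measures $m_A$ (Blackwell, 1953). This set excludes $(V,W)$. By the finite intersection property, there are a finite set $\mathcal J$ of tests and $\varepsilon>0$ such that every pair in this set satisfies

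$$\big[\,J(A)\ge J(V)-\varepsilon\text{ and }J(B)\ge J(W)-\varepsilon\text{ for all }J\in\mathcal J\,\big]\ \Longrightarrow\ C(A,B)>C(V,W)+3\varepsilon. \tag{15}$$

**Step 2: Hiding a Token.** Identify $\mathcal X$ with $\mathbb Z_N$ and fix $\eta>0$. We construct a randomized encoding $\mathrm{Enc}_V$ of a secret token with two properties:

- Through $V$, the secret can be decoded with error at most $\eta$.
- Through any $A$ with $J(A)<J(V)-\varepsilon$ for some $J\in\mathcal J$, the output laws of any two secrets are within $\eta$ in total variation.

For each test, independently draw $m$ fair bits $\mathbf K_J$, and write $m$ tokens from the laws $Q_0,Q_1$ that they select. Draw uniformly random functions $h_J$ and $g_J$ on $\{0,1\}^m$. The range of $h_J$ has size $\lceil e^{m(\log2-J(V)+\varepsilon/2)}\rceil$, and the range of $g_J$ is $\mathbb Z_N$. Using a long repetition code for $V$, append these functions, the values $h_J(\mathbf K_J)$, and the secret plus $\sum_Jg_J(\mathbf K_J)$.

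Through $V$, each bit has conditional entropy $\log2-J(V)$. Random binning therefore recovers every $\mathbf K_J$ with probability tending to one (Slepian and Wolf, 1973). This gives the first property.

For the second, use the leftover hash lemma (Bennett et al., 1995). If the posterior probability of $\mathbf K$ is at most $e^{-k}$ outside an event of probability $\eta'$, then a random hash into $M$ values is within $2\eta'+\sqrt{Me^{-k}}$ of uniform, given the observation and the hash function.

Suppose $J(A)<J(V)-\varepsilon$. The log posterior probability of a bit has second moment at most $8/e^2$ under every channel. Chebyshev's inequality therefore allows

$$k=m\big(\log2-J(V)+3\varepsilon/4\big),\qquad \eta'=O\big(1/(m\varepsilon^2)\big),$$

uniformly in $A$. For large $m$, the pair $(h_J(\mathbf K_J),g_J(\mathbf K_J))$ is nearly uniform. The secret is then hidden even if the appended data are seen without noise.

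Define $\mathrm{Enc}_W$ in the same way. The data sequence is $(\mathbf Z,X)$ with $\mathbf Z=(\mathrm{Enc}_V(S),\mathrm{Enc}_W(X))$, and $n$ is the length of $\mathbf Z$. Under the two-block mask, the first $n$ positions contribute exactly $H(\mathbf Z)$ to every exact objective. It remains to compare the losses at the last position.

**Step 3: The Given Path.** Before the path reaches $V$, the loss rate is at most $\Phi_c(u)$. From $V$ onward, tensorization of the less-noisy order and Fano's inequality show that $S$ is decodable with vanishing error as $\eta\to0$. From $W$ onward, the same holds for $X$.

By continuity of $\Phi_c$, the limiting loss rates are at most $\mathbb E\Phi_c(P_S)$ between $V$ and $W$, and zero after $W$. The rates are bounded by $N$. Hence the total is at most $C(V,W)+\varepsilon$ for small $\eta$.

**Step 4: Any Degraded Path.** Let $(A_c)$ be a degraded path with envelopes $\Psi_c$. Let $c_1$ be the first time at which $J(A_c)\ge J(V)-\varepsilon$ for all $J\in\mathcal J$, and define $c_2$ likewise with $W$. Since $V\preceq W$, we have $c_1\le c_2$.

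If the rows of a channel $O$ are pairwise within $2\eta$ in total variation, then $\int\min_xr_x\,m_O(dr)\ge1-2N\eta$. Lemma C.1(a) then gives

$$T_O\Psi_c\ge(1-2N\eta)\,\Psi_c.$$

For $c<c_1$, both secrets are hidden, so the loss rate is at least $(1-2N\eta)\Psi_c(u)$. For $c_1\le c<c_2$, give $S$ to the predictor, which can only help it. Given $S$, the first encoding is independent of $X$ and the second remains hidden. The rate is therefore at least $(1-2N\eta)\,\mathbb E\Psi_c(P_S)$.

Integrating and applying (15), the total is at least

$$(1-2N\eta)\,C(A_{c_1},A_{c_2})\ge(1-2N\eta)\big(C(V,W)+3\varepsilon\big).$$

For small $\eta$, this exceeds $C(V,W)+2\varepsilon$, uniformly over degraded paths. The bound passes to mixtures by linearity. Comparing with Step 3 completes the proof. ∎
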